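# The Cost of Reducing the Discount Factor Beyond Over-Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Speedy Q-learning (GSQL) improves on Speedy Q-learning by solving a substitute Markov Decision Process (MDP), which has the same optimal values and the smaller discount factor $\gamma_*=1-w^*+\gamma w^*$. In this paper, we determine how far such substitutions can go. The substitute may have arbitrary states, actions and transitions. Its rewards may be any bounded linear function of the original rewards, and its values may err by a fraction $\epsilon$ of the value scale. For MDPs with $a$ actions and $d$ successors per action, we show that reaching a discount factor in $[\gamma_*^{q+1},\gamma_*^{q})$ takes $a^{\Theta(m^q)}$ actions in the worst case, where $m=\min\{d,\epsilon^{-2}\log a\}$. This holds for all large $a$ and small $\epsilon$, and for all $a\ge2$ when $\epsilon=0$. The contraction factor of GSQL is thus an exact threshold, below which the cost becomes exponential. As a consequence, no substitution improves even the leading constant in the finite time bound of GSQL in the worst case.

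**Index Terms.** Reinforcement learning, Markov decision processes, successive over-relaxation, lower bounds.

## I. Introduction

The difficulty of a discounted Reinforcement Learning problem depends strongly on its horizon $\beta=1/(1-\gamma)$. The error bounds of Q-learning [1] and of Speedy Q-learning (SQL) [2] both grow with $\beta$. One way to improve such a bound is to keep the algorithm and give it an equivalent problem with a shorter horizon.

John, Kamanchi and Bhatnagar [3] do this for MDPs in which every action has self-loop probability at least $p$. Their algorithm, GSQL, modifies the transitions, multiplies the rewards by $w\le w^*=1/(1-\gamma p)$ and runs SQL on the result. The optimal values are unchanged, while the horizon and the dominant term of the bound are divided by $w$.

This construction stops at $w^*$ because a transition probability would become negative. That does not exclude other constructions. One could add states, add compound actions, mix the rewards of different states with either sign, or accept a small bias. We show that all such devices need exponentially many actions to go beyond $w^*$, and we find the order of the exponent for every target discount factor.

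The argument rests on the order of choice and chance. To cover several steps in one, a substitute must let a single action specify decisions at states that have not yet been reached. If it has few actions, it can do so only for a small sample of those states. The agent then chooses its earlier decisions with knowledge of the sample, and for a suitable reward this knowledge raises the value above the true optimum.

### A. Related work

Over-relaxation was applied to MDPs by Reetz [4] and to Q-learning in [5]. Porteus [6] studied several transformations of an MDP into an equivalent one with a smaller contraction factor. Macro-actions [7] shorten the horizon by enlarging the action set. These works analyze particular transformations, and we know of no earlier lower bound covering the class considered here.

The minimax sample complexity of a given discounted MDP is known [8]. It is attained up to logarithms by variance-reduced Q-learning [9], but not by ordinary Q-learning [10]. Those results concern the solver. Ours concerns which MDP can be handed to a solver, and it holds even when the transition probabilities are known.

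Our upper bound combines sparse sampling [11] with the idea behind the round reduction of Babai and Moran for Arthur–Merlin games [12]. The closest lower bounds also come from complexity theory. Aiello, Goldwasser and Håstad [13] show that, relative to an oracle, rounds cannot be reduced by an unbounded factor at polynomial cost. We need the precise cost of each constant factor, including factors arbitrarily close to one. Bakaev et al. [15] prove depth lower bounds for exact representation by monotone and convex ReLU networks. Our Theorem 2 shares their use of polytopes.

Following a protocol round by round along a tree is familiar from pointer chasing [14]. We also borrow two tools: the density-restoring partition of Göös, Pitassi and Watson [16], and Talagrand's minoration for Bernoulli processes [17], [18].

### B. Our Contributions

- We determine, up to a constant factor in the exponent, the number of actions needed to reach any discount factor below $\gamma_*$. The bounds match jointly in $a$, $d$ and $\epsilon$.
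- Our lower bound allows any number of states, signed reward maps and approximate values.
- For exact substitutes, we show that the threshold already appears with two actions.
- We deduce that the dominant term of the GSQL bound is the best obtainable by substitution, including its constant.

## II. Background

A *model* is a tuple $(S,A,P,\gamma)$ with finite state and action sets, transition probabilities $P(j|i,\alpha)$ and discount factor $\gamma<1$. Together with a reward $R\in\mathbb R^{S\times A}$ it forms an MDP, whose optimal value function we denote by $V_R$. We write $\|\cdot\|$ for the max-norm, so $\|V_R\|\le V_{\max}:=\beta R_{\max}$ whenever $\|R\|\le R_{\max}$. Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$.

Fix $\gamma\in(0,1)$ and $p\in[0,1)$. For integers $a,d\ge2$, let $\mathcal C(a,d)$ be the class of models with discount factor $\gamma$ and $|A|=a$ in which each pair $(i,\alpha)$ has $P(i|i,\alpha)\ge p$ and at most $d$ successors other than $i$.

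### A. Generalized Speedy Q-learning

Define
$$w^*=\frac1{1-\gamma p},\qquad \gamma_*=1-w^*+\gamma w^*=\frac{\gamma(1-p)}{1-\gamma p},\qquad \beta_*=\frac1{1-\gamma_*}=\frac{\beta}{w^*},$$
and let $\mu(j|i,\alpha)=\big(P(j|i,\alpha)-p\,\mathbf 1\{j=i\}\big)/(1-p)$. For every vector $V$,
$$w^*R(i,\alpha)+\gamma_*\sum_j\mu(j|i,\alpha)V(j)-V(i)=w^*\Big(R(i,\alpha)+\gamma\sum_jP(j|i,\alpha)V(j)-V(i)\Big).$$
Hence the *relaxed MDP* $(S,A,\mu,w^*R,\gamma_*)$ has optimal value function $V_R$.

GSQL with parameter $w^*$ is SQL applied to the relaxed MDP. By [3, Theorem 1], with probability at least $1-\delta$, its error after $N$ iterations is at most
$$\frac{2\gamma_*\beta_*V_{\max}}N+2\beta_*V_{\max}\sqrt{\frac{2\log(2|S||A|/\delta)}{N}}.\tag{1}$$

## III. Reformulations with a Smaller Discount Factor

A *reformulation* of $(S,A,P,\gamma)$ consists of a model $(X,B,P',\gamma')$, a linear map $L:\mathbb R^{S\times A}\to\mathbb R^{X\times B}$, and a distribution $\nu_i$ on $X$ for each $i\in S$. Let $\beta'=1/(1-\gamma')$, and let $V'_{LR}$ be the optimal value function of the new model under the reward $LR$. We call it an *$(\epsilon,C)$-reformulation* if, for all $R$ and $i$,
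$$\Big|\sum_x\nu_i(x)V'_{LR}(x)-V_R(i)\Big|\le\epsilon\beta\|R\|,\qquad \beta'\|LR\|\le C\beta\|R\|.\tag{2}$$
The relaxed MDP is a $(0,1)$-reformulation with $a$ actions.

*Remark.* A reformulation may depend on $P$ in any way, and $L$ may have negative entries. Some restriction on its use of $R$ is necessary, since otherwise it could pay $V_R(i)$ in a single step. The constant $C$ measures the growth of $V_{\max}$, which multiplies bounds such as (1).

Transformations that recover $V_R(i)$ only after adding a linear term $\psi_i(R)$ are also covered. Take a copy of $X$ for each $i$ and add $(1-\gamma')\psi_i(R)$ to its rewards. This replaces $C$ by at most $2C+1+\epsilon$.

### A. Construction

The following reformulation performs $q+1$ steps of the relaxed MDP at once.

> **Construction 1: look-ahead of depth $q$ and width $n\ge2$**
>
> 1. A state $x$ attaches a label $i_u\in S$ to each string $u\in(A\times[n])^k$, $0\le k\le q$.
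> 2. Under $\nu_i$, the empty string has label $i$. The labels $i_{u\alpha j}\sim\mu(\cdot|i_u,\alpha)$ are drawn independently, level by level.
> 3. An action $b$ assigns an element of $A$ to each string in $[n]^k$, $0\le k\le q$.
> 4. To execute $b$, draw $j_1,\dots,j_q$ independently and uniformly from $[n]$. Starting from the empty string $u_0$, set $\alpha_k=b(j_1\dots j_k)$ and $u_{k+1}=u_k\alpha_kj_{k+1}$.
> 5. The reward $LR(x,b)$ is the expectation of $\sum_{k=0}^q\gamma_*^k\,w^*R(i_{u_k},\alpha_k)$.
> 6. Draw $i'\sim\mu(\cdot|i_{u_q},\alpha_q)$, and draw the next state from $\nu_{i'}$. The discount factor is $\gamma'=\gamma_*^{q+1}$.

In the *exact variant*, $n=d+1$ and the labels $i_{u\alpha1},\dots,i_{u\alpha n}$ list the support of $\mu(\cdot|i_u,\alpha)$, padded with entries of probability zero. Step 4 then draws each index with its probability under $\mu$. In both variants,
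$$\log_a|B|=1+n+\dots+n^q\le2n^q.\tag{3}$$

### B. Bounds on the number of actions

Fix $C\ge1$ and a target discount factor $\rho\in(0,\gamma_*)$. Let $q\ge1$ be the integer with
$$\gamma_*^{q+1}\le\rho<\gamma_*^q.$$
Let $B^*(a,d,\epsilon)$ be the least integer such that every model in $\mathcal C(a,d)$ has an $(\epsilon,C)$-reformulation with $\gamma'\le\rho$ and at most that many actions.

Let $t$ be the least positive integer with $16C\rho^t\le\gamma_*^{qt+1}$, and put
$$T=qt+1,\qquad K=C\gamma_*^{-T},\qquad\theta=\frac1{100c_1TK},\tag{4}$$
where $c_1\ge1$ is the universal constant in the covering inequality of Section IV. These numbers depend only on $\gamma_*$, $\rho$ and $C$. They satisfy $K\ge1$ and $K\rho^t\le1/16$. Our main result is the following.

**Theorem 1.** *Let $a\ge\theta^{-4}$, $d\ge2$ and $0\le\epsilon\le\theta^3$. Put $m=\min\{d,\epsilon^{-2}\log a\}$, with $m=d$ if $\epsilon=0$. Then*
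$$(\theta^8m)^q\ \le\ \log_aB^*(a,d,\epsilon)\ \le\ 2(3\beta_*^2m)^q.$$

For exact reformulations, the condition on $a$ can be removed.

**Theorem 2.** *For all $a,d\ge2$,*
$$\frac{d^q}{128KT^2}\ \le\ \log B^*(a,d,0)\ \le\ 2(d+1)^q\log a.$$

Both lower bounds hold on an explicit model with at most $2(ad)^T$ states. The proofs are in Section IV.

### C. Comparison to Generalized Speedy Q-learning

The cost changes abruptly at the contraction factor of GSQL.

1. *Targets of at least $\gamma_*$.* The relaxed MDP has no error and needs no additional actions, whatever the value of $d$.
2. *Targets below $\gamma_*$.* However small the gain, the number of actions is exponential in $m$. Each further factor of $\gamma_*$ adds another power of $m$ to the exponent.

For a fixed speed-up, the constants are polynomial in the horizon. For example, $\rho=\gamma_*^2$ shortens the horizon by a factor of less than two. If $\gamma_*\ge1/2$, this target gives $T\le3+\beta_*\log(16C)$ and $K\le128C^2$.

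Now suppose that SQL is run on an $(\epsilon,C)$-reformulation. Uniformly over $\|R\|\le R_{\max}$, the dominant term of its bound is
$$2\beta'CV_{\max}\sqrt{\frac{2\log(2|X||B|/\delta)}N}.$$
This cannot be made smaller than the dominant term of (1) by any fixed factor.

**Corollary 1.** *For all $\eta,\delta\in(0,1)$, there is a model with discount factor $\gamma$ and $\min_{i,\alpha}P(i|i,\alpha)=p$ for which every $(\epsilon,C)$-reformulation with $\epsilon\le1/\log|S|$ and any $C>0$ satisfies*
$$C\beta'\sqrt{\log(2|X||B|/\delta)}\ \ge\ (1-\eta)\,\beta_*\sqrt{\log(2|S||A|/\delta)}.$$

The corollary concerns gains from changing the MDP. It leaves room for gains from changing the solver, as in [9].

## IV. Theoretical Analysis

The proof of Theorem 1 has five steps.

1. **Lemma 1** bounds the error of Construction 1.
2. We define a tree model and run an arbitrary reformulation of it on a reward that encodes a random plan.
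3. **Lemmas 2 and 3** show that a short history reveals the plan at only a few nodes.
4. **Lemma 4** shows that an accurate reformulation has few ways to weight sibling nodes unequally.
5. **Lemma 5** deduces that weight concentrated on $n$ nodes is concentrated on $O(n/m)$ nodes one level higher. Iterating this gives the lower bound.

We then prove Theorem 2 and Corollary 1.

**Lemma 1.** *Construction 1 is a $\big(\beta_*\sqrt{2\log a/n},\,1\big)$-reformulation. Its exact variant is a $(0,1)$-reformulation.*

*Proof.* Take $R_{\max}=\|R\|$. We have $\beta'\|LR\|\le\beta'\sum_{k\le q}\gamma_*^kw^*\|R\|=\beta\|R\|$, so $C=1$.

The function $\bar V(i)=\sum_x\nu_i(x)V'_{LR}(x)$ is the fixed point of the $\gamma'$-contraction
$$(\mathcal TV)(i)=\mathbb E_{x\sim\nu_i}\max_b\big(LR(x,b)+\gamma'\,\mathbb E[V(i')\mid x,b]\big).$$
For $V=V_R$, the maximum is found by backward induction. The Bellman equation gives $\hat V(u)=V_R(i_u)$ at depth $q$. At smaller depths,
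$$\hat V(u)=\max_\alpha\Big(w^*R(i_u,\alpha)+\frac{\gamma_*}n\sum_j\hat V(u\alpha j)\Big).$$

Let $W_k(i)=\mathbb E[\hat V(u)\mid i_u=i]$ for $u$ of depth $k$. Given $i_u$, the terms in each sum are independent and lie in $[-V_{\max},V_{\max}]$. By Hoeffding's lemma, the expected maximum of the $a$ centered averages is at most $\Delta=V_{\max}\sqrt{2\log a/n}$. Combining this with Jensen's inequality, $W_k$ is within $\gamma_*\Delta$ of the image of $W_{k+1}$ under the Bellman operator of the relaxed MDP. Therefore
$$\|W_k-V_R\|\le\gamma_*\Delta+\gamma_*\|W_{k+1}-V_R\|.$$
Since $W_q=V_R$ and $W_0=\mathcal TV_R$,
$$\|\bar V-V_R\|\le\beta'\|\mathcal TV_R-V_R\|\le\beta'\Delta\sum_{k=1}^q\gamma_*^k\le\beta_*\Delta.$$
In the exact variant the averages are exact expectations, so $\mathcal TV_R=V_R$. ∎

**The tree model.** For $0\le k\le T$, let $U_k=(A\times[d])^k$ be level $k$ of a tree in which the children of $u$ are the strings $u\alpha j$. The states are the nodes. At an inner node,
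$$P(u|u,\alpha)=p,\qquad P(u\alpha j|u,\alpha)=(1-p)/d\quad(j\in[d]).$$
The leaves $\ell\in U_T$ are absorbing. This model belongs to $\mathcal C(a,d)$. We write $u'\succeq u$ if $u'$ equals $u$ or descends from it. For $g\in\mathbb R^{U_T}$, let $R_g$ pay $g(\ell)$ at each leaf $\ell$ and zero elsewhere.

A *plan* $\xi$ assigns an action to every inner node. It *reaches* a node if the path to that node uses only actions prescribed by $\xi$. For $0\le k<T$, let $g_k^\xi(\ell)=1$ if the path to $\ell$ follows $\xi$ at levels $k,\dots,T-1$, and let $g_k^\xi(\ell)=0$ otherwise. Thus $g_0^\xi$ marks the $d^T$ leaves reached by $\xi$, and $g_k^\xi$ depends only on the levels $k,\dots,T-1$ of $\xi$. From the relaxed MDP,
$$V_{R_g}(\mathrm{root})=\beta\gamma_*^T\,h(g),\qquad h(g):=\max_\xi\langle d^{-T}g_0^\xi,g\rangle.$$

Fix any $(\epsilon,C)$-reformulation of this model with $\gamma'\le\rho$, and let $\nu=\nu_{\mathrm{root}}$. Define the vector reward $\phi(x,b)\in\mathbb R^{U_T}$ by
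$$\langle\phi(x,b),g\rangle=LR_g(x,b)/(\beta\gamma_*^T).$$
By (2), $\|\phi(x,b)\|_1\le(1-\gamma')K$. For a policy $\sigma:X\to B$, let $v_x^\sigma$ be the expected discounted sum of $\phi$ starting from $x$, so that $\|v_x^\sigma\|_1\le K$. Put
$$f(g)=\sum_x\nu(x)\max_\sigma\langle v_x^\sigma,g\rangle.$$
This is the optimal return from $\nu$ for the reward $\langle\phi,g\rangle$, also among history-dependent policies. By (2),
$$|f(g)-h(g)|\le\epsilon K\|g\|.\tag{5}$$

For each plan $\xi$, fix a policy $\sigma_\xi:X\to B$ that is optimal for $g=\sum_{k<T}g_k^\xi$, and let $v^\xi=\sum_x\nu(x)v_x^{\sigma_\xi}$. We have $h(g_k^\xi)=1$ and $h(\sum_kg_k^\xi)=T$. By (5), the $T$ numbers $\langle v^\xi,g_k^\xi\rangle$ are each at most $1+\epsilon K$, and their sum is at least $T(1-\epsilon K)$. Hence
$$\langle v^\xi,g_k^\xi\rangle\ge1-(2T-1)\epsilon K\qquad(0\le k<T).\tag{6}$$

**The random experiment.** Draw $\xi$ uniformly and write $g_k=g_k^\xi$. Run $\sigma_\xi$ from $x_0\sim\nu$, with actions $b_s=\sigma_\xi(x_s)$. Let $\tau_s=(x_0,b_0,\dots,x_{s-1},b_{s-1})$, with $\tau_0$ empty.

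Given $\tau_s$, the state $x_s$ is independent of $\xi$, and $\xi$ is uniform on
$$\Xi_s=\{\zeta:\sigma_\zeta(x_r)=b_r\text{ for all }r<s\}.$$
In the chain rule for mutual information, each state therefore contributes zero and each action contributes at most $\log|B|$. This gives
$$I(\xi;\tau_s)\le s\log|B|.\tag{7}$$
Define
$$G_s=\sum_{r<s}\gamma'^{\,r}\phi(x_r,b_r),\qquad M_s^\sigma=G_s+\gamma'^{\,s}v_{x_s}^\sigma,\qquad M_s=M_s^{\sigma_\xi},\qquad M_{-1}=v^\xi.$$
All these vectors have $\ell_1$-norm at most $K$, and
$$\mathbb E[M_s\mid\xi,\tau_s]=M_{s-1}\qquad(s\ge0).\tag{8}$$

Let $\xi_k$ be the restriction of $\xi$ to level $k$, and let $\xi_{-k}$ be its restriction to all other levels. Let $\mathcal G_{s,k}$ be the $\sigma$-algebra generated by $(\tau_s,x_s,\xi_{-k})$. For a vector $y$ and a real number $n\ge0$, put
$$\|y\|_{(n)}=\max_{|J|\le n}\sum_{u\in J}|y_u|,\qquad D(y,n)=\min_{|J|\le n}\sum_{u\notin J}|y_u|.$$
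Lemmas 3–5 assume the hypotheses of Theorem 1.

**Lemma 2.** *For $s\ge0$ and $k<T$, there is a set $F_{s,k}\subseteq U_k$, determined by $(\xi,\tau_s)$, such that $\mathbb E|F_{s,k}|\le5s\log_a|B|$ and*
$$\mathbb P\big(J\cap F_{s,k}=\emptyset,\ \xi|_J=\boldsymbol\alpha\ \big|\ \mathcal G_{s,k}\big)\le a^{-|J|/2}\qquad\text{for all }J\subseteq U_k,\ \boldsymbol\alpha\in A^J.$$

*Proof.* We use the partition of [16]. Given $\mathcal G_{s,k}$, the vector $\xi_k$ is uniform on a set $Z\subseteq A^{U_k}$ that depends only on $(\tau_s,\xi_{-k})$.

Start with $Z_1=Z$. While $Z_j$ is nonempty, choose an inclusion-maximal set $F_j\subseteq U_k$ on which some pattern is shared by at least a fraction $a^{-|F_j|/2}$ of $Z_j$. The empty set always qualifies. The elements with this pattern form part $j$, and the remaining elements form $Z_{j+1}$. Set $F_{s,k}=F_j$ when $\xi_k$ lies in part $j$.

By maximality, a pattern on a set $J$ disjoint from $F_j$ has frequency at most $a^{-|J|/2}$ in part $j$. Averaging over the parts gives the probability bound.

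The size of part $j$ lies between $a^{-|F_j|/2}|Z_j|$ and $a^{|U_k|-|F_j|}$, so
$$\tfrac12|F_j|\log a\le\log\frac{a^{|U_k|}}{|Z|}+\log\frac{|Z|}{|Z_j|}.$$
The first term has expectation $I(\xi_k;\tau_s\mid\xi_{-k})$, which is at most $s\log|B|$ by (7). For the second term, list $Z$ in reverse order of removal. The $r$-th element has $|Z_j|\ge r$, so the average of this term is at most $|Z|^{-1}\log(|Z|^{|Z|}/|Z|!)\le1$.

Thus $\mathbb E|F_{s,k}|\le2(s\log|B|+1)/\log a$, which proves the size bound when $s\log|B|\ge\log2$. Otherwise $s\log|B|=0$, in which case $Z=A^{U_k}$ and $F_{s,k}=\emptyset$. ∎

**Lemma 3.** *Let $n\ge0$. Let $\mathcal Z$ be a nonempty $\mathcal G_{s,k}$-measurable family of at most $a^{n/4}$ nonnegative vectors $z\in\mathbb R^{U_k\times A}$, each with $\|z\|_1\le2K$. Put $y_u^z=z(u,\xi(u))\,\mathbf 1\{u\notin F_{s,k}\}$. Then*
$$\mathbb E\max_{z\in\mathcal Z}D(y^z,n)\le2\theta K.$$

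*Proof.* Let $r=\lfloor n\rfloor+1$. For every nonnegative vector $y$,
$$D(y,n)^r\le\sum_{u_1,\dots,u_r\text{ distinct}}y_{u_1}\cdots y_{u_r}.$$
To see this, sum out the indices one at a time and note that each sum omits at most $r-1\le n$ entries.

By Lemma 2, for $y=y^z$ the right side has conditional expectation at most $a^{-r/2}(2K)^r$. Sum over $z$ and apply Jensen's inequality. The expected maximum is then at most
$$2K\big(a^{n/4}a^{-r/2}\big)^{1/r}\le2Ka^{-1/4}\le2\theta K.\qquad∎$$

We use the following form of Talagrand's minoration [17, Ch. 4].

**Covering inequality.** *There is a universal constant $c_1\ge1$ with the following property. Let $\mathcal Y$ be a finite nonempty set of vectors with $\mathbb E\max_{y\in\mathcal Y}\langle Y,y\rangle\le W$, where $Y$ is a vector of independent uniform signs. For every $r>0$, there is $\mathcal N\subseteq\mathcal Y$ with $\log|\mathcal N|\le c_1W^2/r^2$ such that each $y\in\mathcal Y$ can be written as $z+y'+y''$ with $z\in\mathcal N$, $\|y'\|_1\le c_1W$ and $\|y''\|_2\le r$.*

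This form follows directly from [18, Theorem 1.1]. That theorem gives $\mathcal Y\subseteq\mathcal Y_1+\mathcal Y_2$, where $\mathcal Y_1$ has $\ell_1$-radius $O(W)$ and $\mathcal Y_2$ has Gaussian width $O(W)$. By Sudakov's inequality, $\exp(O(W^2/r^2))$ Euclidean balls of radius $r/2$ cover $\mathcal Y_2$. It suffices to keep one element of $\mathcal Y$ for each ball that is used.

For $1\le k<T$, define linear maps by
$$(\Sigma_kM)_u=\sum_{\ell\succeq u}M(\ell)g_k(\ell)\quad(u\in U_k),\qquad(\Pi y)_{u\alpha j}=y_{u\alpha j}-\frac1d\sum_{j'}y_{u\alpha j'},$$
and put $\Gamma_k=\Pi\Sigma_k$. The vector $\Gamma_kM$ measures how unequally $M$ weights the $d$ outcomes of each action. The map $\Pi$ is symmetric, and $\|\Gamma_kM\|_1\le2\|M\|_1$.

**Lemma 4.** *Let $s\ge0$, $1\le k<T$ and $n\ge0$. There is a nonempty $\mathcal G_{s,k-1}$-measurable family $\mathcal N\subset\mathbb R^{U_k}$ of vectors of $\ell_1$-norm at most $2K$ such that*
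$$\log|\mathcal N|\le\frac{\epsilon^2n}{8\theta^6},\qquad\mathbb E\min_{z\in\mathcal N}\|\Gamma_kM_s-z\|_{(n)}\le6\theta K.$$

*Proof.* For $n=0$, take $\mathcal N=\{0\}$. Otherwise, let $Y\in\{\pm1\}^{U_k}$ be uniform and independent of everything else, and define
$$g^Y(\ell)=\big(1+\tfrac12(\Pi Y)_u\big)g_k(\ell)\qquad(\ell\succeq u,\ u\in U_k).$$
The multipliers lie in $[0,2]$ and average to one over the $d$ outcomes of each action. Backward induction therefore gives $h(g^Y)=1$, and (5) gives $f(g^Y)\le1+2\epsilon K$. By the symmetry of $\Pi$,
$$\langle M,g^Y\rangle=\langle M,g_k\rangle+\tfrac12\langle Y,\Gamma_kM\rangle.\tag{9}$$

Let $\Psi=\mathbb E_Y\max_\sigma\langle M_s^\sigma,g^Y\rangle$. By (9), $\Psi\ge\langle M_s^\sigma,g_k\rangle$ for every $\sigma$.

For fixed $(\xi,Y)$, average $\max_\sigma\langle M_s^\sigma,g^Y\rangle$ over the trajectory. The result is the return of the policy that follows $\sigma_\xi$ for $s$ steps and then acts optimally for $g^Y$, so it is at most $f(g^Y)$. Hence $\mathbb E\Psi\le1+2\epsilon K$. By (6) and (8),
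$$\mathbb E\big[\Psi-\langle M_s,g_k\rangle\big]\le3T\epsilon K.\tag{10}$$

Put $\lambda=3T\epsilon K/\theta$ and
$$\mathcal Y=\{\Gamma_kM_s^\sigma:\ \Psi-\langle M_s^\sigma,g_k\rangle\le\lambda\},$$
replacing this set by $\{0\}$ if it is empty. The set depends only on $\tau_s$, $x_s$ and the levels $k,\dots,T-1$ of $\xi$, so it is $\mathcal G_{s,k-1}$-measurable.

By (10) and Markov's inequality, $\Gamma_kM_s\in\mathcal Y$ with probability at least $1-\theta$. When $\epsilon=0$, this holds with probability one. Moreover, (9) gives
$$\mathbb E_Y\max_{y\in\mathcal Y}\langle Y,y\rangle\le2\big(\Psi-(\Psi-\lambda)\big)=2\lambda.$$

Apply the covering inequality with $W=2\lambda$ and $r=\theta K/\sqrt n$. Since $c_1T\le1/(100\theta)$ and $\epsilon\le\theta^3$,
$$\log|\mathcal N|\le\frac{36c_1T^2\epsilon^2n}{\theta^4}\le\frac{\epsilon^2n}{8\theta^6},\qquad c_1W\le\theta K.$$
If $\Gamma_kM_s\in\mathcal Y$, the minimum in the statement is at most $c_1W+r\sqrt n\le2\theta K$. Otherwise it is at most $4K$. Its expectation is therefore at most $6\theta K$. ∎

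We now follow the weight that $M_s$ places on the leaves reached by $\xi$. Define
$$y_u^{s,k}=\sum_{\ell\succeq u}M_s(\ell)g_0(\ell)\qquad(u\in U_k).$$
This equals $(\Sigma_kM_s)_u$ if $k\ge1$ and $\xi$ reaches $u$, and it is zero if $\xi$ does not reach $u$. Also, $\|y^{s,k}\|_1\le K$.

For $0\le s\le t$, let $\bar F_s\subseteq U_{qs}$ consist of the nodes $u$ such that $u'\succeq u$ for some $u'\in F_{s,k}$ with $qs\le k<\min\{q(s+1),T\}$. This set is determined by $(\xi,\tau_s)$, and Lemma 2 gives
$$\bar F_0=\emptyset,\qquad\bar F_t=F_{t,T-1},\qquad\mathbb E|\bar F_s|\le5T\log_a|B|.\tag{11}$$
For $k\ge qs$, let $\bar y^{s,k}$ be $y^{s,k}$ with all entries at or below a node of $\bar F_s$ set to zero.

**Lemma 5.** *Let $0\le s<t$, $qs<k\le q(s+1)$ and $n\ge0$. Then*
$$\mathbb E\,D\Big(\bar y^{s,k-1},\frac n{\theta^6m}\Big)\le\mathbb E\,D(\bar y^{s,k},n)+9\theta K.$$

*Proof.* Let $J$ attain the minimum in $D(\bar y^{s,k},n)$, and let $z\in\mathcal N$ attain the minimum in Lemma 4.

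Call $u\in U_{k-1}$ *active* if $\xi$ reaches it and it is not at or below a node of $\bar F_s$. The vector $\bar y^{s,k-1}$ vanishes outside the active nodes, and no active node belongs to $F_{s,k-1}$.

For active $u$, let $\mathrm{ch}(u)=\{u\xi(u)j:j\in[d]\}$. Then $\bar y_u^{s,k-1}$ is the sum of $\bar y^{s,k}$ over $\mathrm{ch}(u)$, and each $u'\in\mathrm{ch}(u)$ satisfies
$$\bar y_{u'}^{s,k}=\frac1d\,\bar y_u^{s,k-1}+(\Gamma_kM_s)_{u'}.\tag{12}$$

Call $u$ *crowded* if $|\mathrm{ch}(u)\cap J|>\theta d$. At most $n/(\theta d)$ nodes are crowded. For an active node that is not crowded, apply (12) to its children in $J$. Writing $\hat z(u,\alpha)=\sum_j|z_{u\alpha j}|$, we obtain
$$|\bar y_u^{s,k-1}|\le\sum_{u'\in\mathrm{ch}(u)\setminus J}|\bar y_{u'}^{s,k}|+\theta|\bar y_u^{s,k-1}|+\sum_{u'\in\mathrm{ch}(u)\cap J}|(\Gamma_kM_s-z)_{u'}|+\hat z(u,\xi(u)).\tag{13}$$

The family $\{\hat z:z\in\mathcal N\}$ satisfies the hypotheses of Lemma 3 at level $k-1$ with $n'=\epsilon^2n/(2\theta^6\log a)$. Discard the crowded nodes, and also a set of at most $n'$ nodes attaining $D(y^{\hat z},n')$. The number discarded is at most
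$$\frac n{\theta d}+\frac{\epsilon^2n}{2\theta^6\log a}\le\frac n{\theta^6m}.$$

Sum (13) over the remaining active nodes and take expectations. The first term contributes at most $\mathbb E\,D(\bar y^{s,k},n)$ and the second at most $\theta K$. The third contributes at most $6\theta K$ by Lemma 4, and the fourth at most $2\theta K$ by Lemma 3. ∎

**Proof of Theorem 1.** For the upper bound, use the exact variant if $m=d$. Otherwise use Construction 1 with $n=\lceil2\beta_*^2m\rceil$. In both cases $n\le3\beta_*^2m$, so Lemma 1 and (3) give the claim.

For the lower bound, put $n_0=5T\theta^{-1}\log_a|B|$ and suppose that
$$n_0<(\theta^6m)^q.\tag{14}$$
For $0\le s\le t$, define
$$e_s=\mathbb E\sum_{u\in U_{qs}\setminus\bar F_s}|y_u^{s-1,qs}|.$$

First consider $s=0$. Since $\bar F_0$ is empty, (6) gives
$$e_0\ge1-2T\epsilon K\ge49/50.$$

Next consider $s=t$. By (8), $\|M_{t-1}-G_t\|_1\le K\rho^t\le1/16$. The vector $z(u,\alpha)=\sum_j|G_t(u\alpha j)|$, for $u\in U_{T-1}$, is determined by $\tau_t$. Applying Lemma 3 to this single vector with $n=0$ gives
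$$e_t\le1/16+2\theta K.$$

Finally, let $0\le s<t$. By (11) and Markov's inequality, $|\bar F_{s+1}|\le n_0$ with probability at least $1-\theta$. Therefore
$$\mathbb E\,D(\bar y^{s,q(s+1)},n_0)\le e_{s+1}+\theta K.$$
Apply Lemma 5 a total of $q$ times. By (14), the resulting second argument of $D$ is less than one, so no entry is discarded. Hence
$$\mathbb E\|\bar y^{s,qs}\|_1\le e_{s+1}+10q\theta K.$$
Both $\bar F_s$ and $g_0$ are determined by $(\xi,\tau_s)$. Thus (8) and Jensen's inequality give $e_s\le\mathbb E\|\bar y^{s,qs}\|_1$.

Combining these estimates,
$$\frac{49}{50}\le e_0\le\frac1{16}+(10qt+2)\theta K\le\frac1{16}+\frac1{10},$$
which is a contradiction. So (14) fails, and
$$\log_a|B|\ge\frac\theta{5T}(\theta^6m)^q\ge(\theta^8m)^q.\qquad∎$$

**Proof of Theorem 2.** The upper bound follows from the exact variant and (3). For the lower bound, use the tree model and the random experiment with $\epsilon=0$.

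Let $\mathcal K$ be the convex hull of the vectors $d^{-T}g_0^\zeta$ over all plans $\zeta$. Its support function is $h=f$, so the vector return of every history-dependent policy lies in $\mathcal K$. By (6), $v^\zeta$ has all its mass on the leaves reached by $\zeta$. It follows that $v^\zeta=d^{-T}g_0^\zeta$.

Fix a possible history $(\tau_s,x_s)$, and abbreviate $M_s^{\sigma_\zeta}$ to $M^\zeta$. This history has the same probability $\pi>0$ under all $\sigma_\zeta$ with $\zeta\in\Xi_s$. Consider the policy that follows $\sigma_\zeta$ but switches to $\sigma_{\zeta'}$ if this history occurs. Its return shows that
$$d^{-T}g_0^\zeta+\pi(M^{\zeta'}-M^\zeta)\in\mathcal K\qquad(\zeta,\zeta'\in\Xi_s).\tag{15}$$
Points of $\mathcal K$ are nonnegative. Thus every $\zeta\in\Xi_s$ that does not reach $\ell$ minimizes $M^\zeta(\ell)$ over $\Xi_s$. Define
$$\chi_s(\ell)=M^\xi(\ell)-\min_{\zeta\in\Xi_s}M^\zeta(\ell).$$
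This is nonnegative and vanishes on the leaves not reached by $\xi$. Moreover,
$$\chi_s(\ell)=\gamma'^{\,s}\big(v_{x_s}^{\sigma_\xi}-v_{x_s}^{\sigma_\zeta}\big)(\ell)\quad\text{whenever }\zeta\in\Xi_s\text{ does not reach }\ell.\tag{16}$$

Call an inner node $u$ *open at time $s$* if $\zeta(u)\ne\xi(u)$ for at least a quarter of the plans $\zeta\in\Xi_s$. At any other inner node, one action has conditional probability above $3/4$. The conditional law of $\xi(u)$ then has relative entropy at least $\frac34\log\frac32+\frac14\log\frac12>\frac18$ with respect to the uniform law. By subadditivity of entropy and (7), the number $n_s$ of inner nodes that are not open satisfies
$$\mathbb E\,n_s\le8s\log|B|.\tag{17}$$

We claim that if $u$ is open and reached by $\xi$, then $\chi_s$ is constant on the leaves below $u$ that $\xi$ reaches. Choose $\zeta\in\Xi_s$ with $\zeta(u)\ne\xi(u)$, and take $\zeta'=\xi$ in (15). On the leaves below the pair $(u,\xi(u))$, the resulting point of $\mathcal K$ equals $\pi\chi_s$. Write this point as a mixture of plan vectors. Any plan in the mixture that reaches one of those leaves can reach, among them, only leaves reached by $\xi$. It reaches as many of them as $\xi$ does, so it reaches exactly the same ones. This proves the claim.

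For $0\le s\le t$, let $O_s$ be the set of leaves reached by $\xi$ whose ancestor at level $qs$ is open at time $s$. Write $\chi_s(O)$ for the sum of $\chi_s$ over a set $O$. Averaging over a uniform $\zeta\in\Xi_s$ and using (16) gives
$$\chi_s(O_s)\le4\,\mathbb E_\zeta\|M^\xi-M^\zeta\|_1\le8K\rho^s.$$
In particular, $\chi_t(O_t)\le1/2$. The root is open at time zero, so (16) and $v^\zeta=d^{-T}g_0^\zeta$ give $\mathbb E\chi_0(O_0)=1$.

Let $s<t$. For $\ell\in O_{s+1}$, choose $\zeta\in\Xi_{s+1}$ that does not reach $\ell$. Both $\sigma_\xi$ and $\sigma_\zeta$ play $b_s$ at $x_s$, so (16) gives $\mathbb E[\chi_{s+1}(\ell)\mid\xi,\tau_{s+1}]=\chi_s(\ell)$.

By the claim, each reached node of level $qs$ that is open at time $s$ divides its $\chi_s$-weight equally among its $d^q$ reached descendants at level $q(s+1)$. At most $n_{s+1}$ of these are not open at time $s+1$. Hence
$$\mathbb E\chi_{s+1}(O_{s+1})=\mathbb E\chi_s(O_{s+1})\ge\mathbb E\chi_s(O_s)-\frac{8K\,\mathbb E\,n_{s+1}}{d^q}.$$
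Summing over $s<t$ and using (17) yields $1/2\le64Kt^2d^{-q}\log|B|$. The theorem follows because $t\le T$. ∎

**Proof of Corollary 1.** Choose $\rho\in[\gamma_*^2,\gamma_*)$ with $1/(1-\rho)\ge(1-\eta/3)\beta_*$. Define the constants (4) with this $\rho$ and with $\beta_*$ in place of $C$. Take the tree model with $a=\lceil\theta^{-4}\rceil$ and large $d$, so that $\log|S|=\Theta(\log d)$.

Apply (2) to the rewards $R_g$ at the leaves. It shows that $C\ge1-\epsilon$ and that $g\mapsto LR_g$ is injective. Thus $|X||B|\ge|U_T|\ge|S|/2$. For large $d$, it follows that $C\ge1-\eta/3$ and that the ratio of the two square roots in the statement is at least $1-\eta/3$. This proves the inequality if $C>\beta_*$ or $\gamma'>\rho$.

In the remaining case, the lower bound of Theorem 1 applies to this tree and gives $\log|B|\ge\theta^8\min\{d,\log^2|S|\}$. The left side of the inequality is then $\Omega(\log d)$, while the right side is $O(\sqrt{\log d})$. ∎

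## V. Example

One experiment in [3] takes $\gamma=p=0.9$, for which $w^*\approx5.26$ and $\gamma_*=9/19$. Table I shows the worst-case cost of each target discount factor for these parameters, with $C$ and a sufficiently large $a$ fixed. The entries follow from the theorems, and the endpoints are rounded.

| Target $\rho$ | Actions, exact values | Actions, accuracy $\epsilon$ and unrestricted $d$ |
|---|---|---|
| $[0.474,\ 1)$ | at most $a$ | at most $a$ |
| $[0.224,\ 0.474)$ | $\exp\Theta(d)$ | $\exp\Theta(\epsilon^{-2})$ |
| $[0.106,\ 0.224)$ | $\exp\Theta(d^2)$ | $\exp\Theta(\epsilon^{-4})$ |
| $[0.050,\ 0.106)$ | $\exp\Theta(d^3)$ | $\exp\Theta(\epsilon^{-6})$ |

*Table I: Number of actions needed to reach a target discount factor.*

We have not optimized the constants. For $\rho=1/4$ and $C=1$, the tree has depth $T=7$, and Theorem 2 gives $\log|B|\ge d/(1.2\times10^6)$. The bounds therefore describe growth rates and say little about small models.

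## VI. Conclusion and Future Work

This paper determines the cost of lowering the discount factor of an MDP by reformulation. The factor $\gamma_*$ used by GSQL needs no extra actions. Every smaller factor needs $a^{\Theta(m^q)}$ actions in the worst case, where $q$ increases by one at each power of $\gamma_*$. Over-relaxation thus already obtains the full worst-case improvement of the SQL bound available by this route.

Three questions remain open. The constants in the two sides of Theorem 1 depend differently on $\beta_*$, so the sharp behaviour as $\gamma_*\to1$ with $\epsilon$ fixed is unknown. For $\epsilon>0$ our proof needs a large constant number of actions, and we expect two to suffice, as they do in Theorem 2. Finally, it would be interesting to allow rewards and transitions that depend nonlinearly on a bounded number of entries of $R$.
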